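# Short proofs of sensitivity and local self-concordance for quadratic semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcés, Gomez Bofill and Jarre proved two theorems on nonconvex quadratic semidefinite programs. They assume a strictly feasible point, a unique and strictly complementary multiplier, and the second order sufficient condition with curvature term. The stationary point then depends differentiably on the data, and the logarithmic barrier satisfies the self-concordance inequalities on the central path near the solution. We derive both theorems from one formula, which contains the critical cone, the curvature term and the Hessian of the log-determinant barrier as special cases. The proofs use only the spectral theorem, elementary calculus, compactness and the implicit function theorem.

**Key words.** quadratic semidefinite program, second order sufficient condition, sensitivity, self-concordance, lower semicontinuity.

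## 1 Introduction

Each step of a sequential semidefinite programming method solves a quadratic semidefinite program, which need not be convex. The paper [6] establishes two properties of these subproblems under strict complementarity, uniqueness of the multiplier, a constraint qualification and the second order condition of Shapiro [14]. Its Theorem 1 is a sensitivity result extending [5], and its Theorem 2 is a local form of self-concordance. See also [7, 8].

Most of the work in [6] is caused by the form of the second order condition. It is an inequality on a cone that moves with the data, and it contains a pseudo-inverse, which is discontinuous when the rank changes. We rewrite it as

$$h^THh+\sigma(Y,S;\mathcal A(h))>0\qquad\text{for all } h\ne0,$$

where $\sigma$ is a supremum of polynomials and may take the value $+\infty$. Such an inequality survives small perturbations, whether or not the ranks change. This leads to the following proofs.

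- For the sensitivity theorem, regularity of the Jacobian comes from a one-line identity for $\sigma$. Stability of the second order condition needs no continuity of pseudo-inverses, null space bases or critical cones.
- On the central path, $\sigma$ is exactly a multiple of the Hessian of the log-determinant barrier. The estimate behind self-concordance is therefore the same stability statement. No enlarged cone, case distinction on directions, or approximate block diagonalization is needed.

Both theorems are proved in full, and no result of [6] is assumed. In the second theorem we also obtain constants that are uniform for nearby data.

Related results have been obtained in several ways. Yamashita and Yabe [16] prove regularity of the Jacobian under strict complementarity, nondegeneracy and the second order condition. Sun [15] characterizes strong regularity without strict complementarity. Other approaches first transform the constraint, by cone reduction [4, 17] or squared slack variables [10], or work on manifolds of matrices with fixed inertia [3]. Barrier Hessians are related to the curvature term in [2, 12].

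Several ingredients below are borrowed. The use of the implicit function theorem on the symmetrized optimality system follows [1, 5, 6], and the quotients that define $\sigma$ are familiar from the Newton equations in [1]. The last step of the regularity argument and the criterion in Lemma 3 come from [6]. Assigning the value $+\infty$ to noncritical directions is standard for second subderivatives [13, Chapter 13]. Our contribution is to use a single lower semicontinuous function on all commuting pairs $Y,S\succeq0$, so that stationary points and central points are treated together.

## 2 Notation and Preliminaries

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with inner product $V\bullet W=\operatorname{trace}(VW)$ and norm $\|\cdot\|_F$. We write $V\circ W:=VW+WV$, and $S^\dagger$ for the Moore-Penrose inverse of $S$. The strictly complementary pairs form the set

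$$\mathcal C:=\{(Y,S)\in\mathbb S^m\times\mathbb S^m\mid Y\circ S=0,\ Y+S\succ0\}.$$

For such a pair $(Y+S)^2=(Y-S)^2$, so $Y+S$ is the positive semidefinite square root of $(Y-S)^2$. Hence $Y$ and $S$ are the positive and negative parts of $Y-S$, and

$$(Y,S)\in\mathcal C\quad\Longrightarrow\quad Y,S\succeq0,\quad YS=SY=0.\tag{1}$$

This square root argument is known from smoothing methods, see [9].

Now let $Y,S\succeq0$ be any commuting matrices. Choose a common orthonormal eigenbasis, with eigenvalues $y_i$ and $s_i$. All matrix entries refer to this basis, so that $(Y\circ Z)_{ij}=(y_i+y_j)Z_{ij}$ and $(S\circ Z)_{ij}=(s_i+s_j)Z_{ij}$. For $W\in\mathbb S^m$ define

$$\sigma(Y,S;W):=\sum_{i,j=1}^m\frac{(y_i+y_j)\,W_{ij}^2}{s_i+s_j}\ \in[0,\infty],\tag{2}$$

where $0/0:=0$ and $t/0:=\infty$ for $t>0$.

**Lemma 1** *Let $Y,S\succeq0$ commute and let $V,W\in\mathbb S^m$.*

*(a) The function $\sigma$ does not depend on the chosen basis, and it is lower semicontinuous jointly in $(Y,S,W)$.*

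*(b) If $(Y,S)\in\mathcal C$ and the columns of $U_1$ are a basis of $\ker S$, then*

$$\sigma(Y,S;W)=\begin{cases}2\,Y\bullet WS^\dagger W&\text{if } U_1^TWU_1=0,\\ \infty&\text{otherwise.}\end{cases}$$

*(c) If $(Y,S)\in\mathcal C$ and $Y\circ W=S\circ V$, then $\sigma(Y,S;W)=V\bullet W$.*

*(d) If $YS=\mu I$ with $\mu>0$, then $\sigma(Y,S;W)=\mu\|S^{-1/2}WS^{-1/2}\|_F^2$.*

**Proof:** (a) For numbers $a,c\ge0$ and real $w$ we have $aw^2/c=\sup_{z\in\mathbb R}az(2w-cz)$, including the case $c=0$. Maximizing over each entry $Z_{ij}=Z_{ji}$ separately gives

$$\sigma(Y,S;W)=\sup_{Z\in\mathbb S^m}\ (Y\circ Z)\bullet(2W-S\circ Z).\tag{3}$$

The right-hand side involves no basis and is a supremum of continuous functions of $(Y,S,W)$.

(b) Let $J:=\{i\mid s_i=0\}=\{i\mid y_i>0\}$. A term of (2) with $i,j\in J$ is zero if $W_{ij}=0$ and infinite otherwise. The terms with $i,j\notin J$ vanish. The remaining terms add up to $2\sum_{i\in J,\,j\notin J}y_iW_{ij}^2/s_j=2\,Y\bullet WS^\dagger W$.

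(c) We have $(y_i+y_j)W_{ij}=(s_i+s_j)V_{ij}$. If $s_i+s_j>0$, the $(i,j)$ term of (2) is therefore $V_{ij}W_{ij}$. Otherwise $y_i+y_j>0$, so $W_{ij}=0$ and the term is again $V_{ij}W_{ij}$.

(d) From $y_i=\mu/s_i$ we get $(y_i+y_j)/(s_i+s_j)=\mu/(s_is_j)$. ■

## 3 Quadratic semidefinite programs

Let $\mathscr D=[\mathcal A,b,C,H]$ consist of a linear map $\mathcal A:\mathbb R^n\to\mathbb S^m$, a vector $b\in\mathbb R^n$, and matrices $C\in\mathbb S^m$ and $H\in\mathbb S^n$. The matrix $H$ may be indefinite. The program with data $\mathscr D$ is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x):=b^Tx+\tfrac12x^THx\quad\text{subject to}\quad\mathcal A(x)+C\preceq0.\tag{4}$$

A triple $(x,Y,S)$ is *stationary* if $Y,S\succeq0$ and

$$\mathcal A(x)+C+S=0,\qquad b+Hx+\mathcal A^*(Y)=0,\qquad Y\circ S=0.\tag{5}$$

By (1), every solution of (5) with $Y+S\succ0$ is stationary.

### 3.1 Assumptions

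Fix $\mathscr D$ and a stationary point $(\bar x,\bar Y,\bar S)$. Let the columns of $U_1$ be a basis of $\ker\bar S$.

**A1** There is a point $\hat x$ with $\mathcal A(\hat x)+C\prec0$.

**A2** The matrix $\bar Y$ is the only $Y$ for which $(\bar x,Y,\bar S)$ is stationary, and $(\bar Y,\bar S)\in\mathcal C$.

**A3** The second order sufficient condition holds:

$$h^THh+2\,\bar Y\bullet\mathcal A(h)\bar S^\dagger\mathcal A(h)>0\qquad\text{for all } h\neq0\text{ with } U_1^T\mathcal A(h)U_1=0.\tag{6}$$

These are the assumptions of [6] for problem (4), with the critical cone and the curvature term written as in [6, (11) and (16)]. In [6], **A1** also requires $\bar x$ to be a unique local minimizer, which we do not use.

By Lemma 1 (b), under strict complementarity (6) is equivalent to

$$h^THh+\sigma(\bar Y,\bar S;\mathcal A(h))>0\qquad\text{for all } h\ne0.\tag{7}$$

Both theorems rest on the stability of this inequality.

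**Lemma 2** *Assume **A2** and **A3**. There are $\delta\in(0,1)$ and a neighborhood $\mathcal N$ of $(\mathscr D,\bar Y,\bar S)$ such that*

$$h^TH'h+(1-\delta)\,\sigma(Y,S;\mathcal A'(h))>0\qquad\text{for all } h\ne0\tag{8}$$

*whenever $(\mathscr D',Y,S)\in\mathcal N$, with $\mathscr D'=[\mathcal A',b',C',H']$ and commuting $Y,S\succeq0$.*

**Proof:** Otherwise there are $\delta_k\downarrow0$, triples $(\mathscr D_k,Y_k,S_k)\to(\mathscr D,\bar Y,\bar S)$ with commuting $Y_k,S_k\succeq0$, and vectors $h_k\neq0$ such that

$$\sigma(Y_k,S_k;\mathcal A_k(h_k))\le-\frac{h_k^TH_kh_k}{1-\delta_k}.$$

Both sides are homogeneous of degree two in $h_k$. We may thus assume $\|h_k\|=1$ and, along a subsequence, $h_k\to h\ne0$. Lemma 1 (a) gives $\sigma(\bar Y,\bar S;\mathcal A(h))\le-h^THh$, contradicting (7). ■

## 4 Sensitivity result

The following statement is Theorem 1 of [6].

**Theorem 1** *Let the stationary point $(\bar x,\bar Y,\bar S)$ of (4) satisfy **A2** and **A3**. Then it has a neighborhood in which, for every sufficiently small $\triangle\mathscr D=[\triangle\mathcal A,\triangle b,\triangle C,\triangle H]$, the program with data $\mathscr D+\triangle\mathscr D$ has exactly one stationary point. This point is a continuously differentiable function of $\triangle\mathscr D$ and equals $(\bar x,\bar Y,\bar S)$ at $\triangle\mathscr D=0$. Its derivative at $0$ in any direction $\triangle\mathscr D$ is the unique solution $(\dot x,\dot Y,\dot S)\in\mathbb R^n\times\mathbb S^m\times\mathbb S^m$ of*

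$$\begin{aligned}\mathcal A(\dot x)+\dot S&=-\triangle C-\triangle\mathcal A(\bar x),\\ H\dot x+\mathcal A^*(\dot Y)&=-\triangle b-\triangle H\bar x-\triangle\mathcal A^*(\bar Y),\\ \bar Y\circ\dot S+\bar S\circ\dot Y&=0.\end{aligned}\tag{9}$$

*For small $\triangle\mathscr D$ the perturbed point is strictly complementary and satisfies the second order sufficient condition of the perturbed program.*

**Proof:** System (5) is polynomial in the unknowns and the data, and it has as many equations as unknowns. Its Jacobian with respect to $(x,Y,S)$ at $(\bar x,\bar Y,\bar S)$ is the linear map on the left of (9).

Let $(\dot x,\dot Y,\dot S)$ lie in the kernel of this map. The first and third equations give $\bar Y\circ\mathcal A(\dot x)=\bar S\circ\dot Y$. By Lemma 1 (c) and the second equation,

$$\sigma(\bar Y,\bar S;\mathcal A(\dot x))=\dot Y\bullet\mathcal A(\dot x)=-\dot x^TH\dot x.$$

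Thus $\dot x=0$ by (7), and the three equations reduce to $\dot S=0$, $\mathcal A^*(\dot Y)=0$ and $\bar S\circ\dot Y=0$. It follows that $(\bar x,\bar Y+t\dot Y,\bar S)$ solves (5) for all $t$. For small $|t|$ we have $\bar Y+t\dot Y+\bar S\succ0$, so this point is stationary by (1). Now **A2** gives $\dot Y=0$, and the Jacobian is regular.

The implicit function theorem yields a locally unique solution $(x,Y,S)$ of (5) for the perturbed data. It is continuously differentiable in $\triangle\mathscr D$, and differentiating (5) gives (9). For small $\triangle\mathscr D$ we still have $Y+S\succ0$, so the solution is strictly complementary and, by (1), stationary.

Finally, (8) holds at this solution for small $\triangle\mathscr D$ by Lemma 2. Since $\sigma\ge0$, it remains true with $\delta$ replaced by $0$. By Lemma 1 (b), this is the second order sufficient condition of the perturbed program. ■

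## 5 Nonconvex quadratic SDP subproblems

Consider the nonlinear semidefinite program

$$\underset{\xi\in\mathbb R^n}{\text{minimize}}\quad b^T\xi\quad\text{subject to}\quad G(\xi)\preceq0,\tag{10}$$

with $G:\mathbb R^n\to\mathbb S^m$ of class $C^3$ as in [6]. Its subproblem at a primal-dual iterate $(\xi,\Lambda)$ is problem (4) with the data

$$\mathscr D(\xi,\Lambda):=[\,DG(\xi),\ b,\ G(\xi),\ \nabla_\xi^2(G(\xi)\bullet\Lambda)\,].$$

We study the barrier of a general problem (4), and return to (10) after Theorem 2.

### 5.1 Barrier calculus

Put $S(x):=-\mathcal A(x)-C$. Problem (4) amounts to minimizing a new variable $x_0$ subject to $q(x)\le x_0$ and $S(x)\succeq0$. On the strictly feasible set of this problem define

$$\Psi(x_0,x):=-\log(x_0-q(x))-\log\det S(x).$$

For a direction $(h_0,h)$ let $l(t):=\Psi(x_0+th_0,x+th)$. The *self-concordance inequalities* [11] at $(x_0,x)$, with parameters $\alpha,\beta\ge1$, require for every direction that

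$$l''(0)\ge0,\qquad|l'''(0)|\le2\alpha\,l''(0)^{3/2},\qquad l'(0)^2\le\beta\,l''(0).\tag{11}$$

The next criterion is that of [6, Lemma 3]. We prove it directly, with explicit constants.

**Lemma 3** *Let $(x_0,x)$ be strictly feasible, $\mu:=x_0-q(x)$, $S:=S(x)$ and $\delta\in(0,1)$. If*

$$h^THh+(1-\delta)\,\mu\,\|S^{-1/2}\mathcal A(h)S^{-1/2}\|_F^2\ge0\qquad\text{for all } h,\tag{12}$$

*then (11) holds at $(x_0,x)$ with $\alpha=\frac52\delta^{-3/2}$ and $\beta=(m+1)/\delta$.*

**Proof:** Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $S^{-1/2}\mathcal A(h)S^{-1/2}$. Put $\lambda_0:=(\nabla q(x)^Th-h_0)/\mu$ and $c:=h^THh/\mu$. Then

$$l(t)=l(0)-\log\big(1-\lambda_0t-\tfrac12ct^2\big)-\sum_{i=1}^m\log(1-\lambda_it).$$

With $\lambda:=(\lambda_0,\dots,\lambda_m)$ this gives

$$l'(0)=\sum_{i=0}^m\lambda_i,\qquad l''(0)=\|\lambda\|^2+c,\qquad l'''(0)=2\sum_{i=0}^m\lambda_i^3+3\lambda_0c.$$

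By (12), $l''(0)\ge\delta\|\lambda\|^2$. Let $r:=(l''(0)/\delta)^{1/2}$. Both $l''(0)$ and $\|\lambda\|^2$ lie in $[0,r^2]$, so their difference satisfies $|c|\le r^2$. Hence $l'(0)^2\le(m+1)r^2$ and $|l'''(0)|\le5r^3$. ■

### 5.2 Local self-concordance

Call a strictly feasible point $(x_0,x)$ *central* if it is a critical point of $x_0/\mu+\Psi$ for some $\mu>0$. This includes all local minimizers of these functions, and so all points of the central path. With $S:=S(x)$ and $Y:=\mu S^{-1}$, the gradient vanishes exactly when

$$x_0-q(x)=\mu,\qquad b+Hx+\mathcal A^*(Y)=0.\tag{13}$$

**Theorem 2** *Let the stationary point $(\bar x,\bar Y,\bar S)$ of (4) with data $\mathscr D$ satisfy **A1**–**A3**. Then there are $\alpha,\beta\ge1$ and $\varepsilon>0$ with the following property. For all data $\mathscr D'$ within distance $\varepsilon$ of $\mathscr D$, the barrier belonging to $\mathscr D'$ satisfies (11) at each of its central points within distance $\varepsilon$ of $(q(\bar x),\bar x)$.*

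**Proof:** We first check that the matrices $Y,S$ of such central points are close to $\bar Y,\bar S$. Let $\mathscr D_k\to\mathscr D$, and let $(x_{0,k},x_k)\to(q(\bar x),\bar x)$ be central points for $\mathscr D_k$, with associated $\mu_k,Y_k,S_k$. Then $S_k\to\bar S$, and $\mu_k\to0$ by (13).

By **A1** there is $\gamma>0$ such that $\hat S_k:=-\mathcal A_k(\hat x)-C_k\succeq\gamma I$ for large $k$. Since $\hat S_k=S_k+\mathcal A_k(x_k-\hat x)$, equation (13) gives

$$\gamma\operatorname{trace}Y_k\le Y_k\bullet\hat S_k=m\mu_k+(b_k+H_kx_k)^T(\hat x-x_k).$$

So the matrices $Y_k\succ0$ are bounded. For any accumulation point $Y$, the triple $(\bar x,Y,\bar S)$ is stationary, by (13) and $Y_kS_k=\mu_kI$. Hence $Y_k\to\bar Y$ by **A2**.

Consequently, for small $\varepsilon$, every central point in the statement has $(\mathscr D',Y,S)\in\mathcal N$, the neighborhood of Lemma 2. The matrices $Y=\mu S^{-1}$ and $S$ are positive definite and commute, so (8) holds. By Lemma 1 (d) and the first equation of (13), this gives (12) for the data $\mathscr D'$. Lemma 3 completes the proof. ■

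Theorem 2 of [6] is the case $\mathscr D'=\mathscr D=\mathscr D(\xi,\Lambda)$, for a fixed iterate whose subproblem satisfies the assumptions at its stationary point.

The constants can also be chosen independently of the iterate. If a stationary point $(\bar\xi,\bar Y,\bar S)$ of (10) satisfies the assumptions of [6], then $(0,\bar Y,\bar S)$ satisfies **A1**–**A3** for $\mathscr D=\mathscr D(\bar\xi,\bar Y)$, because the conditions are the same term by term. Since $\mathscr D(\xi,\Lambda)$ is continuous, Theorems 1 and 2 apply to all subproblems with $(\xi,\Lambda)$ near $(\bar\xi,\bar Y)$, with common $\alpha$, $\beta$ and $\varepsilon$.

**Remark 1** *Under **A2** and **A3**, central points near the solution exist.* Replace the last equation of (5) by $Y\circ S=2\mu I$. The Jacobian is unchanged, so for small $\mu$ and nearby data there is a smooth family of solutions through $(\bar x,\bar Y,\bar S)$ with $Y+S\succ0$. As in Section 2, $Y+S=((Y-S)^2+4\mu I)^{1/2}$. For $\mu>0$, diagonalizing $Y-S$ shows that $Y,S\succ0$ and $YS=\mu I$. Thus $(q(x)+\mu,x)$ is central by (13).

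## 6 Discussion

The function $\sigma$ replaces three separate arguments of [6].

- The block description of the linearized complementarity equation, and the two block computations based on it, become Lemma 1 (c). This is a condensed form of the known regularity argument.
- Stability of the second order condition is obtained in [6] from constancy of the rank, continuity of the pseudo-inverse and a smooth choice of null space bases. Here it follows from the supremum formula (3).
- Inequality (12) is obtained in [6] from $O(\mu)$ estimates along the central path, with different arguments inside and outside an enlarged critical cone. Here it is Lemma 2 combined with the identity in Lemma 1 (d). Only convergence of the multipliers is needed, without a rate.

In contrast to the approaches in [3, 4, 10, 15, 17], no equivalence with a transformed problem has to be proved, and the projection onto the semidefinite cone is never differentiated.

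As in [6], the results are local and require strict complementarity. The parameters $\alpha$ and $\beta$ depend on the problem through $\delta$, which Lemma 2 obtains by compactness.
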